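\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\esssup}{\mathop{\mathrm{esssup}}}
\newcommand{\essinf}{\mathop{\mathrm{essinf}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{The gap between individual rationality and Nash equilibrium\\
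for stochastic differential games with reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ We consider two-player stochastic differential
games whose payoffs are given by reflected backward stochastic
differential equations. The games start at time zero, have bounded
Lipschitz coefficients and satisfy Isaacs conditions. Lin proved that the
set $L$ of limit payoffs of plays which are approximately individually
rational at all times is a nonempty subset of the set $N$ of Nash
equilibrium payoffs. We determine all pairs $(L,N)$ that occur. They are
the pairs of nonempty compact convex sets $L\subset N$ such that every
Pareto-minimal point of $N$ lies below a point of $L$, and any point of
$N$ which both players strictly prefer to all its other points belongs to
$L$. Each such pair is realized by a game with zero generators and an
uncontrolled, degenerate diffusion coefficient.

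\section{Introduction}

This paper is concerned with the difference between individual
rationality and Nash equilibrium in nonzero-sum stochastic differential
games. For games with classical payoffs there is no difference. Buckdahn,
Cardaliaguet and Rainer \cite{BCR} proved that a vector is a Nash
equilibrium payoff if and only if it is a limit of payoffs of plays along
which each player expects, at every time and up to a small error, at least
the value of his own zero-sum game. We call such limits \emph{individually
rational payoffs}. Lin \cite{Lin12} extended this equivalence to payoffs
defined by backward stochastic differential equations (BSDEs).

Reflected BSDEs (RBSDEs) go back to El Karoui, Kapoudjian, Pardoux, Peng
and Quenez \cite{EKPPQ}, and the corresponding zero-sum games to Buckdahn
and Li \cite{BL}. For nonzero-sum games with reflection, Lin \cite{Lin13}
showed that the set $\cL$ of individually rational payoffs and the set
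$\cN$ of Nash equilibrium payoffs satisfy
\begin{equation}\label{lin}
\emptyset\neq\cL\subset\cN .
\end{equation}
Games with two barriers are treated in \cite{Lin15}. The reverse inclusion
is not proved in \cite{Lin13}. The difficulty is that RBSDEs have no strict
comparison theorem: a player whose payoff has reached the obstacle is
insensitive to later losses.

We ask how far (\ref{lin}) can be improved as a relation between the two
sets. Under the assumptions of \cite{Lin13}, and for the initial time $0$,
Theorem \ref{main} gives the complete answer. Both sets are compact and
convex, and they satisfy two further relations. First, every Pareto-minimal
point of $\cN$ lies below a point of $\cL$. Second, if both players
strictly prefer one point of $\cN$ to all its other points, then this point
belongs to $\cL$. There is no other relation: for every pair of sets with
these properties we construct a game which has exactly these sets. For
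instance, $\cN$ may be the square $[0,1]^2$ while $\cL$ contains only the
origin. If $\cN$ is a disc, then $\cL$ can be a single point $l\in\cN$
precisely when both coordinates of $l$ are at least those of the centre.

Questions of this type have been studied for other games. The closest
result we know is that of Lehrer, Solan and Viossat \cite{LSV}, who
described the pairs formed by the Nash and the correlated equilibrium
payoffs of a bimatrix game. Averboukh \cite{Av} described the value
functions of zero-sum differential games. Feinstein, Rudloff and Zhang
\cite{FRZ} studied the set of equilibrium payoffs as a dynamic object in
games without reflection. Our trigger strategies are those of
\cite{BCR,Lin13}, and public lotteries are a standard device. One part of
our construction is a variant, with infinitely many moves, of Rosenthal's
centipede game \cite{Ro}. The idea that some slack at the end of a game can
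sustain earlier cooperation is known from Beno\^{\i}t and Krishna
\cite{BK}.

The plan is the following. Section 2 collects estimates for RBSDEs.
Section 3 describes the game and the results we take from \cite{Lin13}.
Section 4 provides tools for modifying a play. In Section 5 we state the
main theorem and prove the two new relations. Section 6 contains the
construction which completes its proof.

\section{Preliminaries}

In this section we fix notation and give the estimates used later. For
$a,a'\in\R^2$, the relations $a\le a'$ and $a<a'$ are required to hold in
both coordinates. The operations $a\wedge a'$, $a\vee a'$ and $a^\pm$ act
coordinatewise, and $[a,a']$ is the segment joining $a$ and $a'$.

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented
filtration $(\F_t)$. For a stopping time $\tau\le T$, the RBSDE on
$[0,\tau]$ with data $(\xi,g,S)$ is
\[
Y_s=\xi+\int_s^\tau g(r,Y_r,Z_r)dr+K_\tau-K_s-\int_s^\tau Z_rdB_r,\qquad
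Y\ge S,\qquad \int_0^\tau(Y_r-S_r)dK_r=0,
\]
where $K$ is continuous and nondecreasing, with $K_0=0$. Our data are always
bounded, $g$ is Lipschitz in $(y,z)$, $S$ is continuous and $S_\tau\le\xi$.
By \cite{EKPPQ}, there is a unique square integrable adapted solution, $Y$
is nondecreasing in the data, and $|Y|+\E\int_0^\tau|Z|^2ds\le C$. Here and
below, $C$ is a constant which depends only on $T$, on the bounds and
regularity constants of the data and, later, on the initial state.

\begin{lemma}\label{est}
Let $(Y,Z,K)$ and $(Y',Z',K')$ be the solutions on $[0,\tau]$ with data
$(\xi,g,S)$ and $(\xi',g',S')$, and let $\nu\le\tau$ be a stopping time.

(i) We have $Y_\nu-Y'_\nu\le C\,\E[\zeta^2|\F_\nu]^{1/2}$, where
\[
\zeta=(\xi-\xi')^++\sup_{\nu\le s\le\tau}(S_s-S'_s)^+
+\int_\nu^\tau|(g-g')(s,Y_s,Z_s)|ds .
\]

(ii) If $g=g'$, $\xi\le\xi'$ and $Y>S$ on $[0,\tau)$, then
$(\E\sqrt{\xi'-\xi})^2\le C(Y'_0-Y_0)$.

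(iii) If $\tau\le\nu+\delta$, then
\[
-C\delta\le Y_\nu-\E[\xi|\F_\nu]\le C\delta
+\E\Big[\sup_{\nu\le s\le\tau}|S_s-S_\tau|\,\Big|\F_\nu\Big].
\]
\end{lemma}

\begin{proof}
Put $\rho=\tau\wedge\inf\{s\ge\nu:Y_s=S_s\}$. Since $K$ is constant on
$[\nu,\rho]$, linearization of $g'$ gives
\[
Y_\nu-Y'_\nu\le\E\Big[\Gamma_\rho(Y_\rho-Y'_\rho)
+\int_\nu^\rho\Gamma_s(g-g')(s,Y_s,Z_s)ds\,\Big|\F_\nu\Big],
\]
where $\Gamma>0$ solves a linear equation with bounded coefficients and
$\Gamma_\nu=1$. On $\{\rho<\tau\}$ we have
$Y_\rho-Y'_\rho\le S_\rho-S'_\rho$, so the Cauchy--Schwarz inequality gives
(i). For (ii), take $\nu=0$. Then $\rho=\tau$ and
$Y'_0-Y_0\ge\E[\Gamma_\tau(\xi'-\xi)]\ge
(\E\sqrt{\xi'-\xi})^2/\E[\Gamma_\tau^{-1}]$. In (iii), the lower bound holds
because $g$ is bounded. The upper bound follows from
$Y_\nu\le\E[Y_\rho|\F_\nu]+C\delta$ and $Y_\rho\le\xi+|S_\rho-S_\tau|$.
\end{proof}

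We shall work with uniformly bounded sequences of random variables, whose
index $m$ is usually omitted. We write $\xi\lesssim\xi'$ if
$\E|(\xi^m-\xi'^m)^+|\to0$, and $\xi\approx\xi'$ if $\E|\xi^m-\xi'^m|\to0$.
Such a relation holds \emph{on an event} if it holds after multiplication
by its indicator. These relations are preserved by conditional
expectations. By Lemma \ref{est}(i) and Doob's inequality, if $g=g'$ and
$S=S'$, then
\begin{equation}\label{doob}
\xi\lesssim\xi'\quad\Longrightarrow\quad
\sup_{s\le\tau}(Y_s-Y'_s)^+\approx0 .
\end{equation}

\begin{lemma}\label{cpt}
Let $\xi=(\xi^m)$ take values in a compact metric space, and let
$\psi,\psi_1,\psi_2,\dots$ be continuous functions on this space. Suppose
that $\psi$ vanishes on the set of common zeros of the $\psi_k$. If
$\psi_k(\xi)\approx0$ for every $k$, then $\psi(\xi)\approx0$.
\end{lemma}

\begin{proof}
Every weak limit point of the laws of $\xi^m$ is carried by that set.
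\end{proof}

\section{Nonzero-sum stochastic differential games with reflection}

We now recall the setting of \cite[Section 5]{Lin13}. Let $U$ and $V$ be
compact metric spaces. The sets $\mathcal U_{t,T}$ and $\mathcal V_{t,T}$ of
controls consist of the progressively measurable processes on $[t,T]$ with
values in $U$ and $V$. Given such controls, the state solves
\[
dX_s=b(s,X_s,u_s,v_s)ds+\sigma(s,X_s,u_s,v_s)dB_s,\qquad X_t=x\in\R^n .
\]
Player $j\in\{1,2\}$ maximizes $J_j(t,x;u,v)=Y^j_t$, where $(Y^j,Z^j,K^j)$
solves the RBSDE with terminal value $\Phi_j(X_T)$, generator
$f_j(s,X_s,y,z,u_s,v_s)$ and obstacle $h_j(s,X_s)$. We assume the following
throughout.

\begin{itemize}
\item[(H1)] The functions $b,\sigma,f_j,\Phi_j,h_j$ are bounded, continuous
and Lipschitz in $(x,y,z)$, uniformly in the other variables. Moreover,
$h_j$ is $\frac12$-H\"older in $t$, uniformly in $x$, and
$h_j(T,\cdot)\le\Phi_j$.
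\item[(H2)] (Isaacs condition A of \cite{Lin13}.) For all $(t,x,y,p,A)$,
the Hamiltonians
$H_j=\frac12\mathrm{tr}(\sigma\sigma^TA)+p^Tb+f_j(t,x,y,p^T\sigma,u,v)$
satisfy
\[
\sup_u\inf_vH_1=\inf_v\sup_uH_1,\qquad \sup_v\inf_uH_2=\inf_u\sup_vH_2 .
\]
\end{itemize}

\begin{definition}
A nonanticipative strategy with delay (NAD strategy) of player 1 on $[t,T]$
is a measurable map $\alpha:\mathcal V_{t,T}\to\mathcal U_{t,T}$ with two
properties.

1) If $v=v'$ up to a stopping time, then $\alpha(v)=\alpha(v')$ up to that
time.

2) For each $v$ there are stopping times $t=S_0(v)\le S_1(v)\le\cdots\le T$,
which a.s.\ reach $T$ after finitely many steps, such that the following
holds. If $v=v'$ up to $S_{k-1}(v)$ on an event in $\F_t$, then on this
event $S_i(v)=S_i(v')$ for $i\le k$, and $\alpha(v)=\alpha(v')$ up to
$S_k(v)$.

The NAD strategies $\beta$ of player 2 are defined in the same way.
\end{definition}

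Every pair $(\alpha,\beta)$ determines unique controls with $\alpha(v)=u$
and $\beta(u)=v$ \cite[Lemma 3.5]{Lin13}, and hence payoffs
$J_j(t,x;\alpha,\beta)$. Put
\[
W_1(t,x)=\esssup_\alpha\essinf_\beta J_1(t,x;\alpha,\beta),\qquad
W_2(t,x)=\esssup_\beta\essinf_\alpha J_2(t,x;\alpha,\beta).
\]
These functions are bounded, $W_j\ge h_j$ and $W_j(T,\cdot)=\Phi_j$. The
next statement gathers Propositions 3.6 and 3.9, Lemma 5.3 with $\delta=0$,
and Proposition 5.6 with $s_2=T$, of \cite{Lin13}.\footnote{We use the
numbering of the arXiv version. Theorem 5.5 and Proposition 5.6 there refer
to the Isaacs condition (4.3). The standing assumption of that section, and
the one used in their proofs, is condition A.}

\begin{proposition}\label{known}
(a) The functions $W_j$ are deterministic, and
\[
|W_j(t,x)-W_j(t',x')|\le C|x-x'|+C(1+|x|)|t-t'|^{1/2}.
\]

(b) For all $(t,x)$ and $\varepsilon>0$, player 1 has NAD strategies
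$\alpha^+,\alpha^-$ on $[t,T]$ such that, for all $v$,
\[
J_1(t,x;\alpha^+(v),v)\ge W_1(t,x)-\varepsilon,\qquad
J_2(t,x;\alpha^-(v),v)\le W_2(t,x)+\varepsilon .
\]
The symmetric statement holds for player 2.

(c) For all $(t,x)$ and $\varepsilon>0$, there are controls on $[t,T]$ such
that
\begin{equation}\label{IR}
\PP\big(Y^j_s\ge W_j(s,X_s)-\varepsilon\,|\,\F_t\big)\ge1-\varepsilon,
\qquad s\in[t,T],\ j=1,2 .
\end{equation}
\end{proposition}

From now on the game starts at a fixed point $(0,x)$. A \emph{play} is a
pair $\pi=(u,v)$ of controls on $[0,T]$. We write $X^\pi$ for its state,
$Y^\pi=(Y^{\pi,1},Y^{\pi,2})$ for its payoff process, and
$J(\pi)=Y^\pi_0\in\R^2$. A pair of NAD strategies is an
\emph{$\varepsilon$-equilibrium} if neither player can gain more than
$\varepsilon$ by changing his strategy.

\begin{definition}
The set $\cN$ of Nash equilibrium payoffs consists of the $e\in\R^2$ such
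that, for every $\varepsilon>0$, the play $\pi$ of some
$\varepsilon$-equilibrium satisfies $|J(\pi)-e|\le\varepsilon$.

The set $\cL$ of individually rational payoffs consists of the $e\in\R^2$
such that, for every $\varepsilon>0$, some play $\pi$ satisfies (\ref{IR})
with $t=0$, and $|J(\pi)-e|\le\varepsilon$.
\end{definition}

In this notation, Theorem 5.5 and Proposition 5.6 of \cite{Lin13} give
(\ref{lin}). Put
\[
W^\pi_s=(W_j(s,X^\pi_s))_{j=1,2},\qquad \Delta^\pi=Y^\pi-W^\pi,\qquad
\dft(\pi)=\sup_{s}\E|(\Delta^\pi_s)^-| .
\]
By boundedness, $e\in\cL$ if and only if there are plays with $J(\pi)\to e$
and $\dft(\pi)\to0$. For stopping times $\nu\le\tau$, Proposition
\ref{known}(a) gives
\begin{equation}\label{Wreg}
\E|W^\pi_\tau-W^\pi_\nu|\le C(\E[\tau-\nu])^{1/2}.
\end{equation}
Together with Lemma \ref{est}(iii), this shows that
\begin{equation}\label{back}
\E|(\Delta^\pi_\nu)^-|\le\E|(\Delta^\pi_\tau)^-|+C\sqrt\delta
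\qquad\text{if }\nu\le\tau\le\nu+\delta .
\end{equation}
Finally, $G^\pi_{\nu,\tau}[\eta]\in\R^2$ denotes the backward semigroup. It
is the value at $\nu$ of the two RBSDEs of $\pi$, solved with terminal time
$\tau$ and a terminal value $\eta$ lying above the obstacles.

\section{Deviations, continuations and lotteries}

In this section we measure what a player can gain by leaving a play, and we
give two ways of changing a play after a stopping time.

Let $\Pi=\{0=t_0<t_1<\cdots\}$ be a finite partition of $[0,T]$ with mesh
$|\Pi|$. For a play $\pi$, define a process $D^\pi$ backwards by
$D^\pi_T=D^\pi_{T+}=W^\pi_T$ and
\[
D^\pi_{s+}=G^\pi_{s,t_{i+1}}[D^\pi_{t_{i+1}}]\quad(t_i\le s<t_{i+1}),\qquad
D^\pi_s=\begin{cases}D^\pi_{s+}\vee W^\pi_s,&s\in\Pi,\\
D^\pi_{s+},&s\notin\Pi.\end{cases}
\]
Thus $D^{\pi,j}$ is the payoff of player $j$ if he may exchange the play for
$W_j$ at any time in $\Pi$. It is bounded uniformly in $\Pi$, and
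$Y^\pi_s\le D^\pi_{s+}\le D^\pi_s$. For stopping times $\nu\le\tau$, the
comparison theorem gives $D^\pi_\nu\ge G^\pi_{\nu,\tau}[D^\pi_\tau]$.
Equality holds in coordinate $j$ if $D^{\pi,j}>W^{\pi,j}$ on
$\Pi\cap[\nu,\tau)$. If we stop at the first point of $\Pi\cap[\nu,\tau)$
where $D^{\pi,j}=W^{\pi,j}$, or else at $\tau$, then Lemma \ref{est}(i)
yields
\begin{equation}\label{regret}
|D^\pi_\nu-Y^\pi_\nu|^2\le C\,\E\Big[|D^\pi_\tau-Y^\pi_\tau|^2
+\max_{s\in\Pi\cap[\nu,\tau)}|(\Delta^\pi_s)^-|^2\,\Big|\F_\nu\Big],
\end{equation}
where an empty maximum is $0$ and $C$ does not depend on $\Pi$.

\begin{lemma}\label{dev}
(i) If $\pi$ is the play of an $\varepsilon$-equilibrium, then
$D^{\pi,j}_0\le J_j(\pi)+\varepsilon$ for $j=1,2$ and every $\Pi$.

(ii) If $D^{\pi,j}_0\le J_j(\pi)+\varepsilon$ for $j=1,2$ and some $\Pi$,
then $\pi$ is the play of an $(\varepsilon+C|\Pi|^{1/2})$-equilibrium.
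\end{lemma}

\begin{proof}
Let $\pi=(u,v)$ and $\varepsilon'>0$. Suppose that for each control $v'$ we
have a $\Pi$-valued stopping time $\tau=\tau(v')$, and that the event
$\{\tau=t_i\}$ depends on $v'$ only through its path on $[0,t_i]$. Split
$\R^n$ into countably many Borel sets $O_k$ of small diameter, and choose
$y_k\in O_k$. Let player 1 use $u$ until $\tau$. On
$\{\tau=t_i,\ X_{t_i}\in O_k\}$, let him then use the strategy $\alpha^+$ of
Proposition \ref{known}(b) for $(t_i,y_k)$. This event belongs to
$\F_{t_i}$, so we obtain an NAD strategy. Its delay times are the
$t_i\wedge\tau$, followed by those of the selected strategy. Since $J_j$ and
$W_j$ are Lipschitz in $x$, we can arrange that every resulting play $\pi'$
satisfies
\begin{equation}\label{plus}
Y^{\pi',1}_\tau\ge W^{\pi',1}_\tau-\varepsilon'.
\end{equation}
Using $\alpha^-$ instead, we obtain
\begin{equation}\label{minus}
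Y^{\pi',2}_\tau\le W^{\pi',2}_\tau+\varepsilon'.
\end{equation}

(i) Let $\tau$ be the first point of $\Pi$ at which $D^{\pi,1}=W^{\pi,1}$,
so that $D^{\pi,1}_0=G^{\pi,1}_{0,\tau}[W^\pi_\tau]$. Let player 1 deviate
to the strategy which gives (\ref{plus}). The strategy of player 2 is
nonanticipative, so the new play $\pi'$ agrees with $\pi$ up to $\tau$. Hence
$J_1(\pi)+\varepsilon\ge J_1(\pi')\ge D^{\pi,1}_0-C\varepsilon'$. We let
$\varepsilon'\to0$ and argue symmetrically for player 2.

(ii) Let $\nu$ be the infimum of the $s$ such that $v'\ne v$ on a subset of
$[0,s]$ of positive measure, and let $\tau$ be the first such $s$ in $\Pi$.
Both are set equal to $T$ if there is no such $s$. Then
$\nu\le\tau\le\nu+|\Pi|$. The strategy $\alpha$ which gives (\ref{minus})
satisfies $\alpha(v)=u$. The play $\pi'=(\alpha(v'),v')$ agrees with $\pi$ up
to $\nu$, so
$\E[\sup_{\nu\le s\le\tau}|X^{\pi'}_s-X^\pi_s|^2|\F_\nu]\le C|\Pi|$. Taking
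$\varepsilon'=|\Pi|^{1/2}$, we obtain from Lemma \ref{est}(i)
\[
Y^{\pi',2}_\nu\le G^{\pi,2}_{\nu,\tau}[W^\pi_\tau]+C|\Pi|^{1/2}
\le D^{\pi,2}_\nu+C|\Pi|^{1/2}.
\]
A second application, on $[0,\nu]$, gives
$J_2(\pi')\le D^{\pi,2}_0+C|\Pi|^{1/2}$. The strategy of player 2 is
constructed symmetrically.
\end{proof}

An \emph{equilibrium sequence} for $e\in\cN$ is a sequence $\pi=(\pi^m)$ of
plays of $\frac1m$-equilibria with $J(\pi^m)\to e$. For such a sequence put
\[
\rho_j=T\wedge\inf\{s:Y^{\pi,j}_s=h_j(s,X^\pi_s)\}.
\]
If $\nu\le\rho_j$, then
$G^{\pi,j}_{0,\nu}[D^\pi_\nu]-G^{\pi,j}_{0,\nu}[Y^\pi_\nu]\le\frac1m$ by
Lemma \ref{dev}(i). Lemma \ref{est}(ii) therefore gives
\begin{equation}\label{before}
D^{\pi,j}_\nu\approx D^{\pi,j}_{\nu+}\approx Y^{\pi,j}_\nu
\qquad\text{for all stopping times }\nu\le\rho_j .
\end{equation}
Both $\nu$ and $\Pi$ may depend on $m$ here.

\begin{lemma}\label{cont}
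For every play $\pi$, stopping time $\tau$ and $\varepsilon>0$, there is a
play $\kappa$ which agrees with $\pi$ up to $\tau$ and satisfies
$\E|(\Delta^\kappa_{s\vee\tau})^-|\le\varepsilon$ for all $s\in[0,T]$.
\end{lemma}

\begin{proof}
Round $\tau$ up to a stopping time $\tau'$ with values in a partition of mesh
$\delta$. Take $O_k$ and $y_k$ as above, with diameters at most $\delta$.
Follow $\pi$ until $\tau'$. On $\{\tau'=t_i,\ X^\pi_{t_i}\in O_k\}$, continue
with the controls of Proposition \ref{known}(c) for $(t_i,y_k)$ and
$\delta$. Lipschitz dependence on the initial state gives
$\E|(\Delta^\kappa_{s\vee\tau'})^-|\le C\delta$. Now apply (\ref{back}) and
take $\delta$ small.
\end{proof}

\begin{lemma}\label{lot}
Fix $\Pi$. Let the plays $\pi_1,\dots,\pi_r$ agree up to a stopping time
$\tau$, and let $p_1,\dots,p_r\ge0$ be $\F_\tau$-measurable with sum $1$. For
every $\varepsilon>0$ there is a play $\mu$, which agrees with them up to
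$\tau$, such that
\[
\E\Big|Y^\mu_\tau-\sum_kp_kY^{\pi_k}_\tau\Big|
+\E\Big|D^\mu_{\tau+}-\sum_kp_kD^{\pi_k}_{\tau+}\Big|\le\varepsilon
\]
and, for all $s\in\Pi$,
\[
\E\big[|(\Delta^\mu_s)^-|1_{\{s>\tau\}}\big]\le
\sum_k\E\big[|(\Delta^{\pi_k}_s)^-|1_{\{s>\tau\}}\big]+\varepsilon .
\]
\end{lemma}

We call $\mu$ a \emph{lottery} between the $\pi_k$. For sequences of plays we
use this lemma with $\varepsilon=1/m$.

\begin{proof}
Put $\tau'=(\tau+\delta)\wedge T$. Using $B_{\tau'}-B_\tau$, choose a
partition $A_1,\dots,A_r\in\F_{\tau'}$ of $\Omega$ with
$\PP(A_k|\F_\tau)=p_k$ on $\{\tau+\delta\le T\}$. Let $\mu$ follow $\pi_1$
until $\tau'$, and $\pi_k$ afterwards on $A_k$. The usual estimates for the
state equation give
$\E[1_{A_k}\sup_s|X^\mu_s-X^{\pi_k}_s|^2]\le C\delta$. We apply Lemma
\ref{est}(i), once for $Y$ and on each interval of $\Pi$ for $D$. It shows
that on $A_k$, at each time $s\vee\tau'$, the differences $Y^\mu-Y^{\pi_k}$
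and $D^\mu-D^{\pi_k}$ tend to $0$ in $L^1$ as $\delta\to0$. The same holds
for $W^\mu-W^{\pi_k}$.

The event that $(\tau,\tau+\delta]$ meets $\Pi$ belongs to $\F_\tau$, and its
probability tends to $0$. This proves the second assertion. Outside this
event, Lemma \ref{est}(iii) shows that $Y^\mu_\tau$ and $D^\mu_{\tau+}$ are
within $C\sqrt\delta$ of $\E[Y^\mu_{\tau'}|\F_\tau]$ and
$\E[D^\mu_{\tau'}|\F_\tau]$. The first assertion follows, because
$Y^{\pi_k}_{\tau'}\to Y^{\pi_k}_\tau$ and
$D^{\pi_k}_{\tau'}\to D^{\pi_k}_{\tau+}$, and all the plays coincide on
$\{\tau=T\}$.
\end{proof}

\begin{proposition}\label{convex}
The sets $\cL$ and $\cN$ are compact and convex.
\end{proposition}

\begin{proof}
They are bounded, and closed by definition. For convexity, take a lottery at
time $0$ between plays approximating two given points, and let $|\Pi|\to0$.
We conclude by (\ref{back}) for $\cL$ and by Lemma \ref{dev} for $\cN$.
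\end{proof}

\section{Nash equilibrium payoffs and individually rational payoffs}

We can now state the main result. A point $e$ of a set $N\subset\R^2$ is
\emph{minimal} if no other point $e'\in N$ satisfies $e'\le e$. Maximal
points are defined in the same way. The point $e$ is \emph{strictly
dominant} if every other point $e'\in N$ satisfies $e'<e$.

\begin{theorem}\label{main}
Let $L,N\subset\R^2$. There is a two-player game satisfying (H1) and (H2),
started at time $0$, for which $\cL=L$ and $\cN=N$, if and only if
\begin{itemize}
\item[(C1)] $L$ and $N$ are nonempty, compact and convex, and $L\subset N$;
\item[(C2)] for every minimal point $e$ of $N$ there is $l\in L$ with
$e\le l$;
\item[(C3)] if $N$ has a strictly dominant point, then this point belongs
to $L$.
\end{itemize}
The game can be chosen with $f_1=f_2=0$, with a degenerate $\sigma$ that
depends only on time, and with a drift of the form
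$b_1(t,x,u)+b_2(t,x,v)$.
\end{theorem}

The necessity of (C1) follows from (\ref{lin}) and Proposition
\ref{convex}. We prove the necessity of (C2) and (C3) here, and leave the
construction of the game to Section 6. The following lemma is where the
proof of (C2) uses that there are two players.

\begin{lemma}\label{plane}
Let $p,p',l,l^0,w\in\R^2$ satisfy $p'\le p\wedge l$ and $w\le p\wedge l^0$.
Then there are $\tilde l\in[l,l^0]$ and $\tilde p\in\conv\{p,p',l,l^0\}$
such that
\[
w\le\tilde p\le p\wedge\tilde l .
\]
The convex weights can be chosen as Borel functions of the data.
\end{lemma}

\begin{proof}
We first obtain $\tilde p\le p\wedge\tilde l$ and $\tilde p_2\ge w_2$. If
$p'_2\ge w_2$, take $(\tilde p,\tilde l)=(p',l)$. Otherwise, let $q$ be the
point of $[p',p]$ at height $w_2$, so that $q\le p$. If $l_2\ge w_2$, put
$\tilde l=l$ and let $q'$ be the point of $[p',l]$ at height $w_2$. If
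$l_2<w_2$, let $q'=\tilde l$ be the point of $[l,l^0]$ at height $w_2$. In
both cases $q'\le\tilde l$. Since $q$ and $q'$ lie on one horizontal line,
$\tilde p=q\wedge q'$ is one of them, and it has the required properties.

Now repeat this step for the first coordinate, with $(\tilde p,\tilde l)$ in
place of $(p',l)$. All four points have height at least $w_2$, so the bound
already obtained is preserved. The weights are given by explicit formulas
on finitely many Borel sets.
\end{proof}

\begin{proposition}\label{minimal}
For every $e\in\cN$ there are $e'\in\cN$ and $l\in\cL$ with
$e'\le e\wedge l$. In particular, $(\cL,\cN)$ satisfies (C2).
\end{proposition}

\begin{proof}
Fix a partition $\Pi$ and an equilibrium sequence $\pi$ for $e$. We show by
backward induction that, for each $t_i\in\Pi$, there are sequences of plays
$\lambda$ and $\mu$ which agree with $\pi$ up to $t_i$ and satisfy
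\begin{itemize}
\item[(a)] $\Delta^\lambda_{t_k}\gtrsim0$ for all $k\ge i$;
\item[(b)] $D^\mu_{t_i}\lesssim D^\pi_{t_i}\wedge Y^\lambda_{t_i}$;
\item[(c)] $D^{\mu,j}_{t_i}\approx Y^{\mu,j}_{t_i}$ on $\{\rho_j\ge t_i\}$,
for $j=1,2$.
\end{itemize}
The times $\rho_j$ are always those of $\pi$. For $t_i=T$ we take
$\lambda=\mu=\pi$.

Suppose that $\lambda$ and $\mu$ have been found for $t_{i+1}$. By Lemma
\ref{cont}, there is a sequence $\kappa$ which agrees with $\pi$ up to $t_i$
and satisfies $\Delta^\kappa_{t_k}\gtrsim0$ for $k\ge i$. The plays $\pi$,
$\lambda$ and $\mu$ have the same semigroup on $[t_i,t_{i+1}]$. Thus
(\ref{regret}), (\ref{doob}), (a) and (b) give
\begin{equation}\label{step1}
D^\kappa_{t_i+}\approx Y^\kappa_{t_i},\qquad
D^\lambda_{t_i+}\approx Y^\lambda_{t_i},\qquad
D^\mu_{t_i+}\lesssim D^\pi_{t_i}\wedge Y^\lambda_{t_i}.
\end{equation}
We claim that also
\begin{equation}\label{step2}
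D^{\mu,j}_{t_i+}\approx Y^{\mu,j}_{t_i}\quad\text{on }\{\rho_j\ge t_i\}.
\end{equation}
Put $\nu=(\rho_j\vee t_i)\wedge t_{i+1}$. On $\{t_i\le\rho_j<t_{i+1}\}$, it
follows from (b), (\ref{doob}) and (\ref{before}) that
\[
Y^{\mu,j}_\nu\le D^{\mu,j}_{\nu+}\lesssim D^{\pi,j}_{\nu+}\approx
Y^{\pi,j}_\nu=h_j(\nu,X^\pi_\nu)\le Y^{\mu,j}_\nu .
\]
On $\{\rho_j\ge t_{i+1}\}$ we can use (c). Hence
$G^{\pi,j}_{\nu,t_{i+1}}[D^\mu_{t_{i+1}}]\approx Y^{\mu,j}_\nu$ on the whole
event $\{\rho_j\ge t_i\}\in\F_{t_i}$. Lemma \ref{est}(i) on $[t_i,\nu]$ now
gives (\ref{step2}).

Put $w=W^\pi_{t_i}$. To the plays $\pi,\lambda,\kappa,\mu$ we attach,
respectively, the $\F_{t_i}$-measurable vectors
\[
p=D^\pi_{t_i},\qquad l=Y^\lambda_{t_i},\qquad l^0=Y^\kappa_{t_i}\vee w,
\qquad p'=D^\mu_{t_i+}\wedge p\wedge l .
\]
By (\ref{before}), (\ref{step1}) and (\ref{step2}), each of the four plays
and its vector $q$ satisfy
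\begin{equation}\label{step3}
D_{t_i+}\lesssim q,\qquad\qquad Y^j_{t_i}\approx q_j\quad\text{on }
\{\rho_j\ge t_i\}.
\end{equation}
Take $\tilde l$ and $\tilde p$ from Lemma \ref{plane}. Let $\tilde\lambda$ be
the lottery at $t_i$ between $\lambda$ and $\kappa$ with the weights of
$\tilde l$. Let $\tilde\mu$ be the lottery between all four plays with the
weights of $\tilde p$. Then $Y^{\tilde\lambda}_{t_i}\approx\tilde l\ge w$,
so $\tilde\lambda$ satisfies (a) by Lemma \ref{lot}. Moreover, $\tilde\mu$
satisfies (\ref{step3}) with $q=\tilde p$. Since $\tilde p\ge w$, we obtain
\[
D^{\tilde\mu}_{t_i}=D^{\tilde\mu}_{t_i+}\vee w\lesssim\tilde p
\le p\wedge\tilde l .
\]
This gives (b) and, as $Y^{\tilde\mu}\le D^{\tilde\mu}$, also (c). The
induction is complete.

At $t_0=0$ we have $J(\mu)\approx D^\mu_0\lesssim e\wedge J(\lambda)$. By
(\ref{back}), $\limsup_m\dft(\lambda)\le C|\Pi|^{1/2}$. By Lemma
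\ref{dev}(ii), $\mu$ is the play of a $C|\Pi|^{1/2}$-equilibrium for large
$m$. Let $|\Pi|\to0$, choosing $m$ large for each partition. Any limit point
$(e',l)$ of $(J(\mu),J(\lambda))$ has the required properties. If $e$ is
minimal, then $e=e'\le l$.
\end{proof}

\begin{proposition}\label{dominant}
If $e$ is a strictly dominant point of $\cN$, then $e\in\cL$.
\end{proposition}

\begin{proof}
We shall follow an equilibrium play until one of the constraints
$Y^j\ge W_j$ almost binds, and then switch to an individually rational
continuation. The point is to show that neither player loses by the switch.

\emph{Step 1: the switching time.} Take an equilibrium sequence $\pi$ for
$e$ and partitions $\Pi_m$ with $|\Pi_m|\to0$. Put
\[
\tau_k=\inf\{s:\Delta^{\pi,1}_s\wedge\Delta^{\pi,2}_s\le1/k\},\qquad
\varphi_m(k)=\E\Big[\tau_k+\int_0^{\tau_k}
(|Z^{\pi,1}_s|^2+|Z^{\pi,2}_s|^2)ds\Big].
\]
Since $\Delta^\pi_T=0$ and $W_j\ge h_j$, we have
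$\tau_k\le\rho_1\wedge\rho_2$. The functions $\varphi_m$ are nondecreasing
and uniformly bounded. Along a subsequence, $\varphi_m(k)\to\varphi(k)$ for
every $k$, and $\varphi(k)$ increases to a finite limit $\varphi_\infty$.
Choose $k_m\to\infty$ so slowly that $\varphi_m(k_m)\to\varphi_\infty$, and
put $\tau=\tau_{k_m}$. There is no reflection before $\tau$. Hence, by
It\^o's isometry and (\ref{Wreg}),
\begin{equation}\label{osc}
\limsup_m\E|\Delta^\pi_\tau-\Delta^\pi_\nu|\le
C(\varphi_\infty-\varphi(k))^{1/2}
\qquad\text{whenever }\tau_k\le\nu\le\tau .
\end{equation}
Let $\kappa$ be given by Lemma \ref{cont} for $\pi$, $\tau$ and
$\varepsilon=1/(m\,\#\Pi_m)$. Then
\begin{equation}\label{both}
D^\pi_\tau\approx Y^\pi_\tau\gtrsim W^\pi_\tau,\qquad
D^\kappa_\tau\approx Y^\kappa_\tau\gtrsim W^\pi_\tau .
\end{equation}
For $\kappa$ this follows from (\ref{regret}). For $\pi$ it follows from
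(\ref{before}), together with the continuity of $\Delta^\pi$ if $\tau>0$,
and with $D^\pi_0\ge W^\pi_0$ if $\tau=0$.

\emph{Step 2: we prove that $Y^\pi_\tau\lesssim Y^\kappa_\tau$.} By symmetry
it is enough to treat the second coordinate. Fix $a>0$ and an integer
$k>4/a$, and put
\[
A=\{Y^{\kappa,2}_\tau\le Y^{\pi,2}_\tau-a\},\qquad
F=A\cap\Big\{\min_{s\le\tau}\Delta^{\pi,2}_s>1/k\Big\}.
\]
For a constant $p\in(0,1)$, let
\[
\eta=Y^\pi_\tau+p1_F(Y^\kappa_\tau-Y^\pi_\tau),\qquad
\bar Y_s=G^\pi_{s,\tau}[\eta].
\]
For large $m$ we have $\Delta^{\pi,1}_\tau\le1/k_m$ on $F$. Thus
$\eta_1\gtrsim Y^{\pi,1}_\tau$ by (\ref{both}), and (\ref{doob}) gives
\begin{equation}\label{one}
\sup_{s\le\tau}(Y^{\pi,1}_s-\bar Y^1_s)^+\approx0 .
\end{equation}
On $\{s<\tau\}$, Lemma \ref{est}(i) gives
$Y^{\pi,2}_s-\bar Y^2_s\le Cp\,\PP(F|\F_s)^{1/2}$, and the right-hand side
vanishes where $\Delta^{\pi,2}_s\le1/k$. Fix $p$ with $Cp\le1/(2k)$. Then
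\begin{equation}\label{two}
\bar Y^2_s-W^{\pi,2}_s\ge\tfrac12\Delta^{\pi,2}_s>0,\qquad s<\tau .
\end{equation}

Let $\mu$ be the lottery at $\tau$ between $\kappa$ and $\pi$ with weights
$p1_F$ and $1-p1_F$. By (\ref{both}),
$D^\mu_{\tau+}\approx Y^\mu_\tau\approx\eta\gtrsim W^\pi_\tau$, and so
$D^\mu_\tau\approx Y^\mu_\tau$. Also
$\sup_{s\le\tau}|Y^\mu_s-\bar Y_s|\approx0$. It now follows from
(\ref{one}), (\ref{two}) and (\ref{regret}) that $D^\mu_0-J(\mu)\to0$. By
Lemma \ref{dev}(ii), every limit point of $J(\mu)$ lies in $\cN$. Its first
coordinate is at least $e_1$, by (\ref{one}). As $e$ is strictly dominant,
$J(\mu)\to e$, and hence $\bar Y_0\to e$. By (\ref{two}), Lemma
\ref{est}(ii) applies to $\bar Y^2$ and $Y^{\pi,2}$. It gives
\[
pa\,\PP(F)^2\le C(J_2(\pi)-\bar Y^2_0)\longrightarrow0 .
\]
Next put $\nu=\tau\wedge\inf\{s:\Delta^{\pi,2}_s\le1/k\}$. On
$A\setminus F$ we have $\Delta^{\pi,2}_\nu\le a/4$ and
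$\Delta^{\pi,2}_\tau\ge a+\Delta^{\kappa,2}_\tau$. Therefore (\ref{both}) and
(\ref{osc}) yield
\[
\limsup_m\PP(A)\le Ca^{-1}(\varphi_\infty-\varphi(k))^{1/2}.
\]
The event $A$ does not depend on $k$, so $\PP(A)\to0$. Since $a$ is
arbitrary, the claim follows.

\emph{Step 3.} By Step 2 and (\ref{doob}),
$\sup_{s\le\tau}|(Y^\pi_s-Y^\kappa_s)^+|\approx0$. Since $\Delta^\pi>0$
before $\tau$, this and the choice of $\kappa$ give $\dft(\kappa)\to0$. A
limit point $l$ of $J(\kappa)$ thus belongs to $\cL\subset\cN$ and satisfies
$l\ge e$. Hence $l=e$.
\end{proof}

Theorem \ref{main} tells us when the converse of Lin's theorem can be
deduced from the shape of $\cN$ alone.

\begin{corollary}
Let $N\subset\R^2$ be nonempty, compact and convex. The equality $\cL=\cN$
holds in every game as in Theorem \ref{main} with $\cN=N$ if and only if $N$
is a point or a segment of finite, strictly negative slope.
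\end{corollary}

\begin{proof}
All points of such a set are minimal, so (C2) gives $L=N$. Conversely,
suppose that $L=N$ is the only set satisfying (C1)--(C3). The closed convex
hull of the maximal points of $N$ satisfies these conditions, so it equals
$N$. If $N$ has a strictly dominant point, then $N$ is therefore a point.
Otherwise the closed convex hull of the minimal points also satisfies the
conditions, and equals $N$. Let $p$ and $q$ be the leftmost and the lowest
minimal points. Every minimal point lies in $\conv\{p,q,p\wedge q\}$, and
hence so does $N$. All maximal points then lie on $[p,q]$. Thus $N=[p,q]$,
and $p,q$ are equal or incomparable.
\end{proof}

\begin{remark}
The set $L=\{(0,0)\}$ occurs together with $N=[0,1]^2$. It also occurs with
the triangle $N=\conv\{(0,0),(1,1),(1-\varepsilon,1)\}$ for every
$\varepsilon\in(0,1]$, but not for $\varepsilon=0$. The class of pairs
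$(\cL,\cN)$ is therefore not closed for the Hausdorff distance. The
necessity of (C1)--(C3) holds for all games satisfying (H1) and (H2). We do
not claim that all these pairs occur with a uniformly elliptic diffusion.
\end{remark}

\section{Proof of Theorem \ref{main}}

It remains to construct a game for a given pair $(L,N)$ satisfying
(C1)--(C3). We cover $N$ by segments and triangles which have one vertex in
$L$. For each shape we design a small game in which individual rationality
leads to that vertex, while the other vertices bound the equilibrium payoffs.
Player 1 chooses the parameters of these games, and a random signal decides
which of them counts.

\medskip\noindent{\bf Step 1: covering $N$.}
Let $\gamma>0$, and let $p,q\ge0$ be vectors with $p_1>0$ and $q_2>0$. Put
$Q_1=\{0\}$ and
\begin{align*}
Q_2&=\conv\{0,\ (-r_1,-r_2)\},&&r_1,r_2\ge0,\\
Q_3&=\conv\{0,\ (0,-r_2),\ (r_1,-r_2)\},&&r_1,r_2\ge0,\\
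Q_4&=\conv\{0,\ (-r_1,0),\ (-r_1,r_2)\},&&r_1,r_2\ge0,\\
Q_5&=\conv\{0,\ r_2q,\ r_2q+(r_1,0)\},&&r_1\ge\gamma r_2\ge0,\\
Q_6&=\conv\{0,\ r_1p,\ r_1p+(0,r_2)\},&&r_2\ge\gamma r_1\ge0 .
\end{align*}
Each of these five sets has its own pair of parameters $(r_1,r_2)$. We write
$k^{(i)}$ for the last listed vertex of $Q_i$, and $k^{(1)}=0$.

\begin{lemma}\label{cover}
We can choose $p,q,\gamma$ so that, for every $e\in N$, there are $l\in L$,
an index $i$ and parameters with $e=l+k^{(i)}$ and $l+Q_i\subset N$.
\end{lemma}

\begin{proof}
Let $N^+$ be the set of $e\in N$ such that $e>l$ for all $l\in L$.

Suppose first that $e\notin N^+$. Take a minimal point $e'\le e$ and, by
(C2), a point $l\in L$ with $e'\le l$. If $e\le l$, we use $Q_2$. If
$e_1\ge l_1$ and $e_2\le l_2$, then $[e',e]$ meets the vertical line through
$l$ at a height at most $e_2$. Hence $(l_1,e_2)\in N$, and we use $Q_3$. In
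the symmetric case we use $Q_4$. If $l<e$, we move $l$ inside $L$ towards a
point which is not strictly below $e$, until one coordinate equals that of
$e$. Then $[l,e]$ is a translate of a degenerate $Q_3$ or $Q_4$.

If $N^+=\emptyset$, any $p,q,\gamma$ will do. Otherwise, (C3) shows that $N$
has no strictly dominant point. Fix $l\in L$ and put
$N'=(N-l)\cap[0,\infty)^2$. This set contains a point $>0$. There are
distinct points $p,q\in N'$ which maximize the first and the second
coordinate, respectively. Indeed, otherwise $N'$ would have a strictly
dominant point $y>0$. Since $N'$ and $N-l$ coincide near $y$, convexity
would make $l+y$ strictly dominant in $N$.

We have $p_1\ge q_1\ge0$, $q_2\ge p_2\ge0$, $p_1q_2>0$ and $p\ne q$. Hence
$q_1p_2<p_1q_2$, and we can choose $\gamma>0$ with
$(q_1+\gamma)(p_2+\gamma)\le p_1q_2$. Every $y\in N'$ then satisfies
\[
y_1\ge(q_1+\gamma)\,y_2/q_2\qquad\text{or}\qquad
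y_2\ge(p_2+\gamma)\,y_1/p_1 .
\]
In the first case $y=k^{(5)}$ with $r_2=y_2/q_2\in[0,1]$ and
$r_1=y_1-r_2q_1\ge\gamma r_2$, and all vertices of $Q_5$ lie in $N'$. The
second case gives $Q_6$. Since $N^+\subset l+N'$, the lemma follows.
\end{proof}

Let $\Theta\subset\R^{12}$ be the set of all $\theta$, consisting of a point
$l\in L$ and five admissible pairs of parameters, such that
\begin{equation}\label{theta}
l+Q_1+\dots+Q_6\subset N .
\end{equation}
The vertices are linear in the parameters, so $\Theta$ is convex. It is also
compact. Setting the unused parameters equal to zero, we see that every
$l\in L$, and every representation given by Lemma \ref{cover}, comes from
some $\theta\in\Theta$.

\medskip\noindent{\bf Step 2: the game.}
By Brownian scaling we may take $T=7$. Let $U=\Theta\times[0,1]$ and
$V=[0,1]$, and write $u=(u',u'')$. For an interval $I$, let $\chi_I$ be the
tent function supported on $I$ with integral $1$. We say that player 1
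\emph{chooses $a$ during $I$} if $a=\int\chi_Iu''ds$, and similarly for
player 2 with $v$.

During $[0,1]$, player 1 selects $\theta=\int\chi_{[0,1]}u'ds\in\Theta$.
There are two signals,
\[
\xi=\int\chi_{[1,2]}dB^1,\qquad \xi'=\int\chi_{[5,6]}dB^1 .
\]
Let $\omega_1,\dots,\omega_6\ge0$ be bounded Lipschitz functions of $\xi$,
each of mean $1$, such that a.s.\ exactly one of them is positive. Let
$\omega'_1,\omega'_2$ be functions of $\xi'$ with the same properties.

We define six components, with terminal payoffs $\Phi^{(i)}$ and obstacles
$h^{(i)}(t)$ in $\R^2$. They involve large constants $R$ and $M$. An
obstacle which is not specified equals $-M$.

\emph{Component 1.} Player 2 chooses $a$ during $[6,7]$, and
$\Phi^{(1)}=-a(R,1)$. This threat will enforce the choice of $\theta$.

\emph{Component 2.} Player $j$ chooses $a_j$ during $[6,7]$. With
$\bar a_j=\omega'_ja_j$, put
\[
\Phi^{(2)}=-\bar a_1(1,r_2)-\bar a_2(r_1,1),\qquad
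h^{(2)}_j(t)=-r_j-M|t-4| .
\]

\emph{Components 3 and 5.} Each is built from a sequence $z^n\to0$ in $\R^2$
and a number $c\ge0$. For component 3 these are
\[
z^0=(-1,-r_2),\qquad z^n=0\quad(n\ge1),\qquad c=1+r_1 .
\]
For component 5, put $\bar q=q+(\gamma,0)$, fix $q_1/\bar q_1<c_1<c_2<1$,
and let
\[
z^{2n}=r_2c_2^n\,q,\qquad z^{2n+1}=r_2c_1c_2^n\,\bar q,\qquad c=r_1 .
\]
In both cases $k^{(i)}=z^0+(c,0)$, and all the $z^n$ lie in
$Q'_i=\conv\{0,z^0,k^{(i)}\}$. Define moves $g^n$ and intervals $I_n$ by
\[
g^0=(c,-1),\quad I_0=[6,7],\qquad
g^n=z^{n-1}-z^n,\quad I_n=[3+\tfrac1{n+1},\,3+\tfrac1n]\quad(n\ge1).
\]
Moves with a larger index come earlier. Move $n$ belongs to player 1 if $n$
is odd and to player 2 if $n$ is even. Its owner chooses $a_n$ during $I_n$.
Write $o^n$ for the owner's control, $u''$ or $v$. The account $A$ and the
shortfall $\Sigma$ are
\[
A_t=\sum_{n\ge0}g^n\int_0^t\chi_{I_n}o^n\,ds,\qquad
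\Sigma_t=\sum_{n\ge1}2^{-n}\int_0^t\chi_{I_n}(1-o^n)\,ds .
\]
We put
\[
\Phi^{(i)}=A_7,\qquad h^{(i)}_2(t)=A^2_t-\Sigma_t-M|t-5| .
\]
In component 5, $g^{2n+1}=r_2c_2^n(q-c_1\bar q)$ and
$g^{2n+2}=r_2c_2^n(c_1\bar q-c_2q)$. The vectors in brackets have strict
signs $(-,+)$ and $(+,-)$. Both components therefore have the following
properties.
\begin{itemize}
\item[(P1)] If player $j$ owns move $n$, then $|g^n|\le-Cg^n_j$.
\item[(P2)] Each move gives the other player a nonnegative amount, except
move 1 of component 3, before which all moves are zero.
\end{itemize}

\emph{Components 4 and 6} are obtained from 3 and 5 by exchanging the players
and the coordinates, with $p$ in the role of $q$. We omit their symmetric
treatment below.

The game has $f_1=f_2=0$ and
\[
\Phi_j=l_j+\sum_{i=1}^6\omega_i\Phi^{(i)}_j,\qquad
h_j(t)=l_j+\sum_{i=1}^6\omega_ih^{(i)}_j(t)-M(3-t)^+ .
\]
Its state starts at $0$. It consists of the running integrals which define
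$\theta$, $\xi$, $\xi'$ and the choices in components 1 and 2, together with
the four accounts and shortfalls. In all coefficients we project the
$\theta$-coordinates onto $\Theta$, and we truncate the choices, accounts and
shortfalls outside their attainable ranges.

Since $\sup\chi_{I_n}=O(n^2)$, while $g^n$ and its Lipschitz constant in
$\theta$ decrease geometrically, the drift is bounded, continuous and
Lipschitz in the state. It is the sum of a term in $u$ and a term in $v$, and
$\sigma$ depends only on $t$. Hence (H2) holds.

The constant $R$ is fixed in Step 3, independently of $M$. Given $R$, we take
$M$ so large that, in all states, $h_j(t)<\inf\Phi_j$ for $t\le2$, and
$h^{(i)}_j(t)<\inf\Phi^{(i)}_j$ except in the following cases:
\begin{equation}\label{active}
i=2\text{ and }3<t<5;\qquad\text{or}\qquad
i\ge3,\ 4<t<6\text{ and player $j$ owns move }0 .
\end{equation}
In particular $h_j(7)\le\Phi_j$, and (H1) holds.

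As $f_j=0$, the process $Y^j$ is the value of the optimal stopping problem
with reward $h_j$ before time $7$ and $\Phi_j$ at time $7$
\cite[Proposition 2.3]{EKPPQ}. It is a martingale until it meets the
obstacle, and in particular on $[0,3]$. On the event
$\Omega_i=\{\omega_i>0\}\in\F_2$ we write, for $s\ge2$,
\[
Y_s=l+\omega_iy_s,\qquad W_s=l+\omega_iw_s .
\]
Then $y$ and $w$ are the payoff and value processes of component $i$, and
they are bounded. A control is a particular NAD strategy. We can thus bound
$W_j$ from below by fixing a control of player $j$, and from above by fixing
a control of his opponent.

\medskip\noindent{\bf Step 3: $L\subset\cL$ and $N\subset\cN$.}
Fix $\theta\in\Theta$ and an index $i$. Let $\pi$ be the following play. We
take $u'\equiv\theta$. If $i\ge2$, we take $u''=v=1$ on $\Omega_i$ after time
$2$. In all other cases $u''=v=0$. Put
\[
\eta=l+\omega_ik^{(i)}\quad(i\ne2),\qquad
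\eta=l-\omega_2(r_1\omega'_2,\ r_2\omega'_1)\quad(i=2),
\]
and $\eta_s=\E[\eta|\F_s]$. We have $J(\pi)\ge\eta_0=l+k^{(i)}$. Indeed, on
$\Omega_i$, both players can stop at time $4$ if $i=2$, and player 2 can stop
at time $5$ if $i=3$ or $5$. In all other cases they wait until time $7$.

We claim that $W^\pi_s\le\eta_s$ for all $s$. Suppose first that $s\ge1$.
By optional sampling, it is enough to find a control of the opponent of
player $j$, from time $s$ on, which keeps the obstacle and the terminal
payoff of player $j$ below the martingale $\eta^j$, whatever player $j$ does.
By the choice of $M$, the obstacle matters only in the cases (\ref{active}).
\begin{itemize}
\item Where $\pi$ prescribes $0$, the opponent keeps using $0$. All rewards
of player $j$ in the component are then nonpositive.
\item On $\Omega_2$, if $i=2$, the opponent keeps using $1$. For $j=1$, say,
we have $\Phi^{(2)}_1\le-r_1\omega'_2$, and
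$h^{(2)}_1(t)\le-r_1=-r_1\E[\omega'_2|\F_t]$ for $t\le5$.
\item On $\Omega_3$, if $i=3$ and $j=2$, player 1 keeps using $1$. Then
$A^2_t\le-r_2$ for $t\ge4$.
\item On $\Omega_i$, if $i=3$ and $j=1$, or if $i=5$, the opponent switches to
$0$. By (P1), $A^j_t\le A^j_s$ for $t\ge s$. Along $\pi$ we have
$A^j_s\le k^{(i)}_j$. For $i=5$ this uses $z^n\le r_2\bar q\le k^{(5)}$.
\end{itemize}
For $s<1$ and $j=2$ the same controls work, if player 1 also keeps
$u'=\theta$. For $s<1$ and $j=1$, the control $v\equiv1$ gives
$W^{\pi,1}_s\le C_0-R$, where $C_0$ does not depend on $R$, $M$ or $\theta$.
We fix $R>0$ so that $C_0-R\le\min_{e\in N}e_1$. Since
$\eta_s=l+k^{(i)}\in N$ for $s<1$, the claim is proved.

As $h_j\le W_j$, backward induction now gives $D^\pi_s\le\eta_s$ for every
partition. Hence $D^\pi_0=J(\pi)=l+k^{(i)}$, and this point belongs to $\cN$
by Lemma \ref{dev}(ii). Lemma \ref{cover} gives $N\subset\cN$. For $i=1$ we
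have $Y^\pi\equiv l\ge W^\pi$, which gives $L\subset\cL$.

\medskip\noindent{\bf Step 4: $\cL\subset L$ and $\cN\subset N$.}
We consider a sequence of plays with $J(\pi)\to e$, and we drop $\pi$ from
the notation. The parameter $\theta$ is now $\F_1$-measurable and depends on
$m$. We treat two cases together.

In \emph{case L}, $e\in\cL$ and $\dft(\pi)\to0$, so that $Y_s\gtrsim W_s$ for
every $s$.

In \emph{case N}, $\pi$ is an equilibrium sequence for $e\in\cN$. Given $s$,
take a partition which contains $s$. Then $D$ is a supermartingale and
$D_s\ge W_s\vee Y_s$. By (\ref{before}),
\begin{equation}\label{nash}
Y^j_\nu\gtrsim\E[W^j_s\vee Y^j_s|\F_\nu],\qquad \nu=\rho_j\wedge s .
\end{equation}
In particular, $Y^j_s\gtrsim W^j_s$ on $\{\rho_j\ge s\}$.

Since $\omega_i$ does not depend on $m$, these relations hold for $y$ and $w$
on $\Omega_i$. We work on $\Omega_i$ and prove that
\begin{equation}\label{goal}
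y_3\approx0\quad\text{in case L},\qquad
\dist(y_3,Q_i)\approx0\quad\text{in case N}.
\end{equation}

\emph{Component 1.} Here $\rho_1=\rho_2=7$ and
$-\E[a|\F_6]=y^2_6\gtrsim w^2_6\ge0$. Hence $a\approx0$ and $y_3\approx0$.

\emph{Component 2.} We have
\[
w^1_6\ge0,\quad y^1_6=-\E[\bar a_1|\F_6]\quad\text{on }\{\omega'_1>0\},
\qquad y^1_6=-r_1\E[\bar a_2|\F_6]\quad\text{on }\{\omega'_2>0\},
\]
and symmetrically for player 2. In case L this gives
$\bar a_1\approx\bar a_2\approx0$. Since $\E[\Phi^{(2)}|\F_3]\le y_3\le0$, we
obtain $y_3\approx0$.

In case N, put $E_j=\{\rho_j<5\}$. Outside $E_j$ we have $\rho_j=7$, and so
$\bar a_j\approx0$ there. We also have
$w^1_6\vee y^1_6\ge-r_1\E[\bar a_2|\F_6]$. Thus (\ref{nash}) gives, on $E_1$,
\[
-r_1\ge y^1_{\rho_1}\gtrsim-r_1\E[\bar a_2|\F_{\rho_1}]
\ge-r_1\E[\omega'_2|\F_{\rho_1}]=-r_1 .
\]
Since $\bar a_2\le\omega'_2$ and $y^1_3=\E[y^1_{\rho_1}|\F_3]$, it follows
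that
\[
r_1(\omega'_2-\bar a_2)1_{E_1}\approx0,\qquad
y^1_3\approx-r_1\hat a_2,\qquad\text{where }
\hat a_j=\E[\bar a_j|\F_3]\in[0,1].
\]
As $\bar a_2\approx0$ outside $E_2$, the first relation and conditioning on
$\F_5$ give $r_11_{E_1\setminus E_2}\approx0$. The symmetric relations hold
as well. Consequently
$r_1r_2\bar a_j\approx r_1r_2\,\omega'_j1_{E_1\cap E_2}$ for $j=1,2$, and so
\[
r_1r_2(\hat a_1-\hat a_2)\approx0,\qquad
y_3\approx-(r_1\hat a_2,\ r_2\hat a_1).
\]
The last vector lies in $Q_2$ whenever $r_1r_2(\hat a_1-\hat a_2)=0$. Lemma
\ref{cpt} gives (\ref{goal}).

\emph{Components 3 and 5.} Here $\rho_1=7$ and $\rho_2\in(4,6)\cup\{7\}$. Let
$s_n$ be the left endpoint of $I_n$. Put $\zeta_n=1$ in case L, and
\[
\zeta_n=\Sigma_{s_n}=\sum_{k>n}2^{-k}(1-a_k)
\]
in case N. These weights are $\F_{s_n}$-measurable and nonincreasing in $n$.
We prove by induction that
\begin{equation}\label{unravel}
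\zeta_na_ng^n\approx0\qquad\text{for every }n\ge0 .
\end{equation}
In case N this says that, after a shortfall, no further move is made.

We have $w^2_6\ge A^2_4$ and $y^2_6=A^2_4-\E[a_0|\F_6]$. Thus $a_0\approx0$
in case L, and $a_0\approx0$ on $\{\rho_2=7\}$ in case N. In case N, on
$\{\rho_2<6\}$, relation (\ref{nash}) gives
$A^2_4-\zeta_0\ge y^2_{\rho_2}\gtrsim A^2_4$, so that $\zeta_0\approx0$
there. This proves (\ref{unravel}) for $n=0$.

Next, $A^2_4\ge y^2_4\gtrsim w^2_4\ge A^2_4$ and
$y^1_4=A^1_4+c\,\E[a_0|\F_4]$. Since $y$ is a martingale on $[3,4]$,
\begin{equation}\label{Lambda}
y_s\approx\E[\Lambda|\F_s]\quad(3\le s\le4),\qquad
\text{where }\Lambda=\sum_{n\ge1}a_ng^n+(ca_0,0).
\end{equation}
Suppose that (\ref{unravel}) holds for all indices smaller than $n$, and let
player $j$ own move $n$. For $n\ge2$ in component 3 there is nothing to
prove. Otherwise, by (P2), player $j$ secures $A^j_{s_n}$ by using $0$ from
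$s_n$ on. Hence $y^j_{s_n}\gtrsim A^j_{s_n}$. Since $\zeta_n\le\zeta_k$ for
$k<n$, the induction hypothesis gives
$\zeta_n(\Lambda-A_{s_n})\approx\zeta_na_ng^n$. By (\ref{Lambda}),
\[
\liminf_m\E[1_{\Omega_i}\zeta_na_ng^n_j]
=\liminf_m\E[1_{\Omega_i}\zeta_n(y^j_{s_n}-A^j_{s_n})]\ge0 .
\]
Now (P1) gives (\ref{unravel}) for $n$.

The quantities $\Lambda$ and $\zeta_na_ng^n$ are continuous functions of
$(\theta,a_0,a_1,\dots)$ on the compact space $\Theta\times[0,1]^{\mathbb N}$.
Consider a point at which all the $\zeta_na_ng^n$ vanish. In case L we have
$\Lambda=0$. In case N there are three possibilities.
\begin{itemize}
\item If $a_n=1$ for all $n\ge1$, then $\Lambda\in[z^0,k^{(i)}]$.
\item If there is a largest $n\ge1$ with $a_n<1$, then $a_kg^k=0$ for $k<n$,
and $\Lambda\in[z^n,z^{n-1}]$.
\item If $a_n<1$ for infinitely many $n$, then all the $\zeta_n$ are positive,
and $\Lambda=0$.
\end{itemize}
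In each of them $\Lambda\in Q'_i$. By Lemma \ref{cpt}, (\ref{Lambda}) and
Jensen's inequality, $y_3\approx0$ in case L and $\dist(y_3,Q'_i)\approx0$ in
case N. For $i=5$ we have $Q'_5=Q_5$. For $i=3$ we have in addition
$y^1_3\gtrsim w^1_3\ge0$, and $Q_3$ is the part of $Q'_3$ where the first
coordinate is nonnegative. One more application of Lemma \ref{cpt} proves
(\ref{goal}).

\medskip
We can now conclude. In case L, (\ref{goal}) gives $Y_3\approx l\in L$. In
case N, let $\hat y^{(i)}$ be the projection of $y_3$ onto $Q_i$, on
$\Omega_i$. The set $Q_i$ is convex and $\F_1$-measurable, and
$\E[\omega_i|\F_1]=1$. Hence, by (\ref{theta}),
\[
Y_1=\E[Y_3|\F_1]\approx l+\sum_{i=1}^6\E[\omega_i\hat y^{(i)}|\F_1]
\in l+Q_1+\dots+Q_6\subset N .
\]
Since $J(\pi)=\E[Y_1]=\E[Y_3]$, and $L$ and $N$ are closed and convex, we
obtain $e\in L$ in case L and $e\in N$ in case N. Together with Step 3, this
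shows that $\cL=L$ and $\cN=N$. \hfill$\Box$

\end{document}
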